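# Linear or Subpolynomial: Regret of Model-Based Reinforcement Learning in Smooth MDPs with Generic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimism and posterior sampling give model-based reinforcement learning (MBRL) regret guarantees of order $\sqrt T$, and have been criticized for exploring too much. Greedy planning does not explore and can stall. We compare these methods when the reward is generic. We consider finite-horizon problems with states in a box, continuous actions with a superlinear penalty, exact planning, and any compact class of positive $C^\infty$ transition densities containing the true one. The class need not be parametric or analytic. For every true model and almost every reward, in the sense of one arbitrarily small random perturbation, we prove a dichotomy: almost surely, an algorithm that maximizes the average value of statistically plausible models has regret that is either linear or $T^{o(1)}$. Optimism always achieves $T^{o(1)}$, and posterior sampling does so for almost every model under its prior. Greedy planning and Dual Conservative Policy Update achieve it whenever the class has a unique continuation property, for example when its members are analytic. The main tool is an inequality showing that the on-policy prediction error of any near-optimal policy controls the model error, and its gradient, at all near-optimal actions. The bounds are asymptotic, with instance-dependent constants.

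## 1 Introduction

An MBRL agent fits a transition model and plans in it. The agent may use its best estimate, average over plausible models [6], select the most favorable model [5, 17], or sample one from a posterior [16, 17]. The last two strategies are optimism in the face of uncertainty (OFU) and posterior sampling (PSRL). Their general guarantees for smooth dynamics have order $\sqrt T$ or larger [5, 8, 14, 17]. In the worst case $\sqrt T$ is unavoidable, even for linear-quadratic control [19].

Zhang [25, 26] argues that OFU and PSRL over-explore with nonlinear models, and proposes Dual Conservative Policy Update (DCPU). The premise is that a model fitted along the current policy is accurate enough to improve that policy. This premise fails in general. A deterministic policy collects data on a surface in state-action space, while improvement depends on derivatives across that surface. The regret proof in [25] sums confidence widths along policies that are never executed, and Section 7 gives an instance where DCPU has linear regret.

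The underlying questions remain. When does on-policy accuracy suffice for improvement? What does deliberate exploration gain, and what does it cost?

We answer these questions for smooth problems with generic rewards, under Assumptions 1 and 2 below. The reward is perturbed once, before learning. It is then fixed, known to the agent, and used to measure regret.

- **On-policy accuracy suffices near the optimum.** An on-policy error of size $\epsilon$ under a near-optimal policy gives error $\epsilon^{1-o(1)}$ in the model and its gradient at near-optimal actions (Theorem 1).
- **There are no intermediate polynomial rates.** Planning with plausible models has either linear or $T^{o(1)}$ regret (Theorem 3).
- **Exploration has subpolynomial cost.** Unmodified OFU and PSRL have $T^{o(1)}$ regret almost surely, the latter for almost every model under its prior (Theorem 4).
- **Exploration is often unnecessary.** Greedy planning and DCPU have the same rate under unique continuation. Greedy planning also has it when the true action values are concave in the action (Theorem 5).

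The closest fast-rate result we know for nonlinear control is that of Wang, Lee, Ziemann and Matni [23]. It gives polylogarithmic regret for a purpose-built algorithm. It assumes finitely many parameters, a persistently exciting optimal policy, an identifying initial policy, and smooth dependence of the optimal controller on the model. Our results need none of these four conditions, and the optimal policy may be discontinuous.

## 2 Problem Formulation

### 2.1 Model-based Reinforcement Learning

States lie in $\mathcal S=[0,1]^n$ and actions in $\mathbb R^m$, with $n,m\ge1$. Write $z=(s,a)$ and $D=n+m$. On vectors, $|\cdot|$ is the maximum norm, and $B(z,\rho)$ is the corresponding closed ball. We write $\operatorname{vol}$ for Lebesgue outer measure.

A model is a conditional density $f(s'|z)$. The initial state has a positive $C^\infty$ density. For a horizon $H\geq1$ and a discount $\gamma\in(0,1]$, the value of a policy is

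$$V_\pi^f=\mathbb E^f_\pi\Big[\sum_{h=0}^{H-1}\gamma^h r(s_h,a_h)+\gamma^H r_H(s_H)\Big].\tag{1}$$

The rewards are known and the true model $f^*$ is unknown.

### 2.2 Generic Rewards and Smooth Models

**Assumption 1.** *The terminal reward $r_H$ is bounded and measurable. The base reward $r_0$ is $C^2$, and $r_0(s,a)/|a|\to-\infty$ as $|a|\to\infty$, uniformly in $s$.*

A bounded $C^2$ task reward with a quadratic action penalty is an example.

Fix any amplitude $\lambda>0$ and any integer $\nu\ge3$, and put $w_j=\lambda2^{-\nu j}$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $(-2,2)$. In any dimension, set $\psi_{j,i}(x)=\prod_l\psi(2^jx_l-i_l)$. Define

$$r(s,a)=r_0(s,a)+\sum_{j\ge1}w_j\Big[\sum_{i\in\mathbb Z^D}U_{j,i}\psi_{j,i}(s,a)+\sum_{i\in\mathbb Z^n}\langle U'_{j,i},a\rangle\psi_{j,i}(s)\Big],\tag{2}$$

where all $U_{j,i}$ and all coordinates of the $U'_{j,i}$ are independent and uniform on $[-1,1]$. The perturbation is $O(\lambda(1+|a|))$, and its $C^{\nu-1}$ norm on bounded sets is $O(\lambda)$.

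**Definition 1.** *A statement holds for almost every reward if, for every $r_0,r_H,\lambda,\nu$ as above, it holds with probability one under (2).*

This follows the notion of prevalence in function spaces [10].

We confine actions to cubes large enough that the constraint never binds. Choose origin-centered cubes $\mathcal A_{H-1}\subset\dots\subset\mathcal A_0$ backwards. The cubes after step $h$ give a bound $b_h$ on the absolute return after that step. Take $\mathcal A_h$ so large that, for every state and every realization of (2),

$$r(s,a)<r(s,0)-2b_h\qquad\text{for }a\notin\operatorname{int}\mathcal A_h.\tag{3}$$

Every maximizer of an action-value function at step $h$ is then interior. Let $\Pi$ be the set of randomized Markov policies using $\mathcal A_h$ at step $h$. Put $X_h=\mathcal S\times\mathcal A_h$ and $X=X_0$.

**Assumption 2.** *The model class $\mathcal F$ is a compact subset of $C^\infty(\mathcal S\times X)$, consists of positive conditional densities, and contains $f^*$.*

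Compactness means that $\mathcal F$ is closed and each derivative is bounded uniformly over $\mathcal F$. These bounds may grow arbitrarily fast with the order. One example is Gaussian transitions truncated to $\mathcal S$, with means given by bounded-weight Swish or tanh networks of a fixed architecture. Another is the infinite-dimensional class of all densities with a given positive lower bound and given derivative bounds.

There are constants $0<\underline p\le\bar p$ bounding all models and the initial density. They also bound the state density $p_h^{f,\pi}$ at each step.

### 2.3 Cumulative Regret and Confidence Sets

Write $Q_h^{f,\pi},V_h^{f,\pi}$ for the value functions of $\pi$ in $f$. For the true model, let $Q_h,V_h$ be the optimal value functions, and let $\pi^*$ be a deterministic optimal policy with actions $a_h^*(s)$. Put $\Delta_h(s,a)=V_h(s)-Q_h(s,a)$. Let $\mu_h^\pi$ be the true law of $(s_h,a_h)$ under $\pi$. The suboptimality and the regret are

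$$G(\pi)=V^{f^*}_{\pi^*}-V^{f^*}_\pi=\sum_h\gamma^h\int\Delta_h\,d\mu_h^\pi,\qquad \mathcal R_T=\sum_{t=1}^TG(\pi_t).\tag{4}$$

We write $\mathcal R_T\le T^{o(1)}$ when $\mathcal R_T=O(T^\theta)$ for every $\theta>0$.

Model error is measured in $L^2(\mathcal S)$:

$$d_f(z)=\|(f-f^*)(\cdot|z)\|_2,\quad d'_f(z)=\|\nabla_z(f-f^*)(\cdot|z)\|_2,\quad \mathcal E(f,\pi)=\sum_h\int d_f^2\,d\mu_h^\pi.\tag{5}$$

The least-squares estimate $\hat f_t$ minimizes $\sum[\|f(\cdot|z)\|_2^2-2f(s'|z)]$ over $\mathcal F$. The sum runs over the transitions of the first $t-1$ episodes. With the same sum, the confidence set is

$$\mathcal F_t=\Big\{f\in\mathcal F:\sum\|(f-\hat f_t)(\cdot|z)\|_2^2\le\beta_t\Big\},\qquad\beta_t=C_0\log(3tN_t).\tag{6}$$

Here $N_t$ is the $1/t$-covering number of $\mathcal F$ in the supremum norm, and $C_0\ge1$ is a sufficiently large constant.

## 3 Greedy, Optimistic and Posterior Sampling Algorithms

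As in [17, 26], we assume an oracle that returns exact, measurable solutions of the optimization problems.

**Definition 2.** *A sequence of distributions $\phi_t$ on $\mathcal F$, chosen from past data and independent randomness, is plausible if almost surely $\phi_t(\mathcal F_t)\ge1-1/t$ for all large $t$. A planner uses such a sequence and executes*

$$\pi_t\in\operatorname*{argmax}_{\pi\in\Pi}\int V_\pi^f\,d\phi_t(f).\tag{7}$$

### 3.1 Greedy Model Exploitation

Certainty equivalence uses the point mass at $\hat f_t$. Ensemble planning uses a distribution on finitely many members of $\mathcal F_t$.

### 3.2 Optimism

OFU uses the point mass at a member of $\mathcal F_t$ with the largest optimal value.

### 3.3 Posterior Sampling and Averaging

Given a prior on $\mathcal F$, PSRL uses the point mass at a posterior sample. Posterior averaging uses the posterior itself.

Both are plausible for almost every $f^*$ under the prior. Indeed, Lemma 4 bounds the expected posterior mass outside $\mathcal F_t$ by $t^{-3}$, so Markov's inequality and Borel–Cantelli apply.

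## 4 Dual Conservative Updates

DCPU [25] places two trust regions around these operations. For a distribution $\phi$ on models and a policy $q$, let $\mathsf T(\phi,q,\eta)$ be a maximizer of $\int V^f_\pi d\phi$ subject to

$$\sum_hc_h\int\bar p_h(s)\,D_{\rm TV}\big(\pi_h(\cdot|s),q_h(\cdot|s)\big)\,ds\le\eta.$$

Here $\bar p_h=\int p_h^{f,q}d\phi$, and the weights $c_h\propto\gamma^h$ sum to one. Starting from any $\pi_0\in\Pi$, DCPU computes

$$q_t=\mathsf T(\delta_{\tilde f_t},\pi_{t-1},\eta_1),\qquad\pi_t=\mathsf T(\phi_t,q_t,\eta_2),\tag{8}$$

and executes $\pi_t$.

We allow any fixed $\eta_1\in(0,1]$ and $\eta_2\in[0,1]$, any plausible $\phi_t$, and any reference model $\tilde f_t\in\mathcal F_t$. The reference may be the least-squares estimate, as in [26], or a mean over $\mathcal F_t$ when $\mathcal F$ is convex.

## 5 Analysis

Throughout this section, Assumptions 1 and 2 hold and $f^*$ is fixed. The exceptional set of rewards may depend on $f^*$, but not on the algorithm. Constants denoted $K$ may depend on the whole instance, including the realized reward. Proofs are in Appendix A.

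### 5.1 Policy Iterative Improvement

The first theorem says what the data of a good policy reveal about nearby decisions.

**Theorem 1.** *For almost every reward and every $\theta\in(0,1/2]$, there are an integer $\ell=\ell(\theta,n,m,\nu)$ and a constant $K$ with the following property. For every real function $g$ with $\|g\|_{C^\ell(X)}\le1$, every $\pi\in\Pi$, every $h$, and every $z\in X_h$,*

$$|g(z)|+|\nabla g(z)|\le K\Big[\big(\Delta_h(z)+G(\pi)\big)^{1/\theta}+\|g\|_{L^2(\mu_h^\pi)}^{1-\theta}\Big].\tag{9}$$

The policy may be deterministic, so that $\mu_h^\pi$ lives on an $n$-dimensional graph. The left side nevertheless includes derivatives in the action. The reason is that a generic optimal policy has finite smoothness, and a much smoother function cannot vanish along its graph without being flat there. For a $C^\infty$ optimal policy, (9) fails: take $\pi=\pi^*$ and let $g$ be a multiple of a coordinate of $a-a_h^*(s)$.

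The next theorem converts prediction error into an error in comparing policies. Think of $\pi$ as the data-collecting policy and $q$ as a candidate update.

**Theorem 2.** *For almost every reward and all $\theta,\iota\in(0,1)$, there is $K$ such that, for all $f\in\mathcal F$ and $\pi,q\in\Pi$,*

$$\big|V^f_{\pi^*}-V^f_q-G(q)\big|\le\iota G(q)+K\big[G(\pi)^2+\mathcal E(f,\pi)^{1-\theta}+\mathcal E(f,q)\big].\tag{10}$$

*If $\sup_Xd_f\le1/K$, the term $\mathcal E(f,q)$ can be omitted.*

The usual simulation lemma has $\sqrt{\mathcal E}$ on the right side. Taking $\iota=1/2$ in (10) gives an improvement guarantee.

**Corollary 1.** *For almost every reward and every $\theta\in(0,1)$, there is $K$ such that, if $\sup_Xd_f\le1/K$ and $q$ is optimal for $f\in\mathcal F$, then every $\pi\in\Pi$ satisfies*

$$G(q)\le K\big[G(\pi)^2+\mathcal E(f,\pi)^{1-\theta}\big].$$

*In particular, $G(q)\le G(\pi)/2$ whenever $4K\mathcal E(f,\pi)^{1-\theta}\le G(\pi)\le1/(4K)$.*

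### 5.2 Asymptotic Optimality Guarantee

Our main result applies to all planners.

**Theorem 3 (Dichotomy).** *For almost every reward and every planner, almost surely either*

$$\liminf_{T\to\infty}\mathcal R_T/T>0\qquad\text{or}\qquad\mathcal R_T\le T^{o(1)}.$$

Any sublinear guarantee for a planner therefore improves to a subpolynomial one.

**Theorem 4.** *For almost every reward, OFU has $\mathcal R_T\le T^{o(1)}$ almost surely. For every prior on $\mathcal F$, almost every reward, and almost every $f^*$ under that prior, the same holds for PSRL.*

To exclude linear regret without exploration, a qualitative condition is enough.

**Definition 3.** *A function is flat at a point if it and all its derivatives vanish there. The class $\mathcal F$ has unique continuation if any $f,f'\in\mathcal F$ coincide whenever there is one $z\in X$ at which $(f-f')(s'|\cdot)$ is flat for every $s'$.*

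This holds if each $f(s'|\cdot)$ is real-analytic near $X$. No common radius of analyticity or finite parametrization is required.

**Theorem 5.** *For almost every reward, the following statements hold almost surely.*

*(a) If $\mathcal F$ has unique continuation, then every planner, and DCPU as in (8), has $\mathcal R_T\le T^{o(1)}$.*

*(b) With or without unique continuation, every planner approaches stationarity in the true model:*

$$\frac1T\sum_{t\le T}\mathsf S(\pi_t)\to0,\qquad\mathsf S(\pi)=\sum_h\int|\nabla_aQ_h^{f^*,\pi}|\,d\mu_h^\pi.$$

*If also $Q_h^{f^*,\pi}(s,\cdot)$ is concave on $\mathcal A_h$ for all $h,s,\pi$, then $\mathcal R_T\le T^{o(1)}$.*

### 5.3 Limitations

The bounds hold almost surely for each instance. They are not minimax bounds or bounds on prior-averaged regret. We do not control the constants or the time at which the rates begin, and both may be very large in high dimension or for small $\lambda$. Thus the results do not rule out long initial periods of over-exploration. The proofs use exact planning, interior actions, and transition densities bounded below. They do not cover deterministic dynamics or ReLU models.

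## 6 Additional Related Work

The failure of certainty equivalence through incomplete identification goes back at least to Borkar and Varaiya [3]. Slivkins, Xu and Zuo [20] characterize the success of greedy learning in finite classes by the absence of a decoy model. Their alternatives of linear and logarithmic regret are the closest precedent for Theorem 3. Their extension to infinite classes concerns bandits with finitely many actions and requires a margin.

Fast rates are also known when optimal behavior is assumed to be informative. Examples include linear MDPs [18], structured linear-quadratic control [12, 22], and parametric nonlinear control [23]. In particular, Papini et al. [18] turn sublinear regret into a faster rate under a spanning condition on optimal features. Theorem 1 proves a nonparametric substitute for such conditions.

Kannan et al. [11] analyze greedy linear bandits with fresh random perturbations of the contexts. Musavi et al. [15] identify analytic systems using random inputs. Our perturbation is drawn once and adds no noise to the actions.

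Quadratic sensitivity to model error is known for linear-quadratic control [13]. Wang, Blanchet and Glynn [24] obtain fast policy rates from growth and margin assumptions together with regularity of the error in the action. Lemma 3 derives the margin property we need from (2).

Several proof ideas are borrowed. Lemma 1 is a winner-gap argument from smoothed analysis [1]. Lemma 2 uses the moment method for local times [2]. Lemma 3 is related to the stability of perturbed maximizers in [21]. The fact that a smooth set of low dimension can constrain holomorphic functions appears in work on non-pluripolar curves [4, 7], and our iteration across scales resembles Wiener's regularity criterion. Lemma 4 follows standard least-squares and elliptical-potential arguments [17].

## 7 Examples

These examples show that genericity, and some condition such as unique continuation, are needed.

Take $n=m=H=\gamma=1$, a uniform initial state, and

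$$r_0=-a^2,\qquad r_H(s')=3c(2s'-1),\qquad f_\chi(s'|s,a)=1+\chi b(a)(2s'-1),\quad|\chi|\le\tfrac12,$$

where $b$ is smooth and $|b|\le1$. The action value in $f_\chi$ is $r(s,a)+c\chi b(a)$.

**Proposition 1.**

*(a) Let $r=r_0$, $c=1$ and $b=\tanh$. Run DCPU from $a=0$, with reference $f_0$ and the posterior of a symmetric prior. Its regret is linear for every true $\chi\ne0$.*

*(b) In the same problem with true $\chi=0$, OFU has $\mathcal R_T=T^{1/2+o(1)}$ almost surely.*

*(c) Let $c=10$, $b=0$ on $[-1,1]$, $b(2)=1$, and true $\chi=1/2$. For small $\lambda$ and every realization of (2), certainty equivalence with ties resolved in favor of $f_0$ has linear regret.*

Part (a) also holds, by the same symmetry, for $s'=\chi\tanh a+\mathcal N(0,1)$ with terminal reward $\tanh s'$. The regret claim in [25] therefore needs an additional hypothesis in its additive-noise setting too.

## 8 Conclusion & Discussions

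For smooth positive transition densities and a generic reward, a near-optimal policy collects the information needed for its own improvement. Deliberate exploration serves to exclude linear regret, and OFU and PSRL accomplish this at subpolynomial cost. Unique continuation makes such exploration unnecessary. Determining the subpolynomial factor and finding classes with polynomial dependence on dimension remain open.

## A Proofs

We fix a reward satisfying Lemmas 1–3, which hold almost surely. The lemmas are proved in Appendix B, independently of this appendix. Constants change from line to line. In the proof of Theorem 2, $C$ does not depend on $\iota$, whereas $K$ may.

The Bellman equation gives

$$Q_h^{f,\pi}-Q_h^{f^*,\pi}=\gamma\int(f-f^*)V_{h+1}^{f,\pi}\,ds'+\gamma\int f^*\big(V_{h+1}^{f,\pi}-V_{h+1}^{f^*,\pi}\big)ds'.\tag{11}$$

Similarly, $p_{h+1}^{f,\pi}-p_{h+1}^{f^*,\pi}$ equals $\int(f-f^*)(\cdot|z)\,d\mu_h^\pi$ plus a function bounded by $\bar p\,\|p_h^{f,\pi}-p_h^{f^*,\pi}\|_1$. Induction and the density bounds give the simulation estimates

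$$|V^f_\pi-V^{f^*}_\pi|+\|V_h^{f,\pi}-V_h^{f^*,\pi}\|_1+\|p_h^{f,\pi}-p_h^{f^*,\pi}\|_2\le C\sqrt{\mathcal E(f,\pi)}.\tag{12}$$

For $u\in C^\infty(X)$, call $z\in X$ *$u$-critical* if $\nabla_a(r+u)(z)=0$. By (3), every optimal pair at step $h$ is critical for the smooth function $Q_h-r=\gamma\int f^*V_{h+1}\,ds'$.

For a real polynomial $P$, define

$$Z(P,\delta)=\Big\{z\in X:\max_{B(z,\delta)}|P|>3\min_{B(z,\delta)}|P|\Big\}.$$

### A.1 Proof of Theorem 1

*Proof.* Take $c$ from Lemma 1 and $\kappa$ from Lemma 2. Fix an integer $k\ge2$ with $k\kappa>c$, and put $\sigma=1/(2k)$. These numbers do not depend on the order $\ell$, which we choose last.

Put $x=\Delta_h(z)+G(\pi)$ and $\epsilon=\|g\|_{L^2(\mu_h^\pi)}$. Let $P$ be the Taylor polynomial of $g$ at $z$ of degree $\ell-1$. Let $M(y,\rho)$ be the maximum of $|P|$ on the complex polydisc with center $y$ and radius $\rho$.

**One scale.** Suppose $\rho$ is small and $x\le\rho^{kc}$. Set $\delta=\rho^k$.

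By Lemma 1 applied to $\pi^*$, the states with $(s,a_h^*(s))\in B(z,\rho)$ have volume at least $\rho^c/\bar p>\delta^\kappa$. Lemma 2, with $e=1/k$, therefore gives an optimal pair
$$y\in B(z,\rho)\setminus Z(P,\delta).$$

Since $\Delta_h(y)+G(\pi)\le\delta^c$, Lemma 1 also gives $\mu_h^\pi(B(y,\delta))\ge\delta^c$. Some point of $B(y,\delta)\cap X$ thus has $|g|\le\epsilon\delta^{-c/2}$. At this point $|P-g|\le C\rho^\ell$.

As $y\notin Z(P,\delta)$, the resulting bound on $|P|$ extends to all of $B(y,\delta)$ with a factor of three. Rescaling and equivalence of norms on polynomials of degree below $\ell$ give
$$M(y,\delta)\le C(\epsilon\rho^{-kc}+\rho^\ell).$$

By Hadamard's three-circles theorem, $\log M(y,\cdot)$ is convex and nondecreasing in the logarithm of the radius. Apply this to the radii $\delta\le2\rho\le\sqrt\rho/2$. The weight of the smallest radius tends to $1/(2k-1)>\sigma$ as $\rho\to0$. Also $M(z,\rho)\le M(y,2\rho)$ and $M(y,\sqrt\rho/2)\le M(z,\sqrt\rho)$. Hence

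$$M(z,\rho)\le\big[C(\epsilon\rho^{-kc}+\rho^\ell)\big]^\sigma M(z,\sqrt\rho)^{1-\sigma}.\tag{13}$$

The required smallness of $\rho$ is uniform in $g,z,\pi$.

**Iteration.** Choose $J$ with $(1-\sigma)^J\le\theta/2$, and put $N=kc2^J$. Choose $\ell\ge2$ so large that
$$E:=\ell(1-\theta/2)-2^J\ge\max\{N/\theta,\ (1-\theta)(\ell+N)\}.$$

Let $\tau>0$ be small, with $x\le\tau^N$ and $\epsilon\le\tau^{\ell+N}$. Apply (13) at $\rho_i=\tau^{2^i}$ for $i=1,\dots,J$. Each bracket is at most $C\tau^\ell$, and $M(z,\tau)\le C$. It follows that $M(z,\rho_J)\le C\tau^{\ell(1-\theta/2)}$. Cauchy's estimate now gives
$$|g(z)|+|\nabla g(z)|\le C\tau^E.$$

Let $\tau$ decrease to $\max\{x^{1/N},\epsilon^{1/(\ell+N)}\}$. This proves (9) when that maximum is below a fixed threshold. Otherwise (9) holds after enlarging $K$, because its left side is bounded. ∎

### A.2 Proof of Theorem 2

*Proof.* We work with $\theta\le1/2$ and rescale $\theta$ and $\iota$ at the end. Put
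$$\epsilon=G(\pi)^{1/\theta}+\mathcal E(f,\pi)^{(1-\theta)/2}.$$
We may assume $0<\epsilon<1$. The case $\epsilon\ge1$ is trivial, and $\epsilon=0$ follows by using a positive upper bound and letting it decrease to zero.

Apply Theorem 1 to a fixed multiple of $(f-f^*)(s'|\cdot)$ for each $s'$. Taking $L^2$ norms in $s'$ and using Jensen's inequality gives

$$d_f+d'_f\le K(\Delta_h^{1/\theta}+\epsilon)\quad\text{on }X_h.\tag{14}$$

For a threshold $d_0>0$, the condition $d_f\le d_0$ implies
$$d_f\le\min\{d_0,K\Delta_h^2\}+K\epsilon\le\sqrt{Kd_0}\,\Delta_h+K\epsilon.$$
Otherwise $d_f\le d_f^2/d_0$. Choosing $d_0$ small yields

$$d_f\le\iota\Delta_h+K\epsilon+Kd_f^2.\tag{15}$$

**Comparing actions.** Let $e_h=Q_h^{f,\pi^*}-Q_h$. Since $\pi^*$ uses only pairs with $\Delta_h=0$, backward induction with (11) and (14) gives $\|V_h^{f,\pi^*}-V_h\|_\infty\le K\epsilon$. Thus
$$|e_h|\le Cd_f+K\epsilon,\qquad|\nabla_ae_h|\le Cd'_f+K\epsilon.$$

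Write $a^*=a_h^*(s)$. If $|a-a^*|\le\epsilon^\theta$, then $\Delta_h\le C\epsilon^\theta$ on the segment between these actions. By (14), $|\nabla_ae_h|\le K\epsilon$ on that segment. If $|a-a^*|>\epsilon^\theta$, then $\epsilon\le\epsilon^{1-\theta}|a-a^*|$, and we use (15) and the bound on $|e_h|$. In both cases,
$$|e_h(s,a)-e_h(s,a^*)|\le C\iota\Delta_h(s,a)+K\epsilon^{1-\theta}|a-a^*|+Kd_f(s,a)^2.$$

By Lemma 3 with $x=K\epsilon^{1-\theta}/\iota$, the middle term is at most $\iota\Delta_h(s,a)+\Gamma_h(s)$. Here $\Gamma_h\geq0$ and $\int\Gamma_h\le K\epsilon^{2-2\theta}$.

**Comparing policies.** The performance-difference identity in $f$ is
$$V^f_{\pi^*}-V^f_q=\sum_h\gamma^h\int p_h^{f,q}(s)\,\mathbb E_{a\sim q_h(\cdot|s)}\big[\Delta_h(s,a)+e_h(s,a^*)-e_h(s,a)\big]ds.$$

Since $p_h^{f,q}\le(\bar p/\underline p)p_h^{f^*,q}$, the terms involving $e_h$ contribute at most
$$C\iota G(q)+K\epsilon^{2-2\theta}+K\mathcal E(f,q)$$
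in absolute value.

The function $s\mapsto\mathbb E_{a\sim q_h}\Delta_h(s,a)$ is bounded and has squared $L^2$ norm at most $CG(q)$. By (12), replacing $p_h^{f,q}$ by $p_h^{f^*,q}$ in the remaining term costs at most
$$C\sqrt{G(q)\mathcal E(f,q)}\le\iota G(q)+K\mathcal E(f,q).$$
After this replacement that term equals $G(q)$, by (4). Finally,
$$\epsilon^{2-2\theta}\le K\big[G(\pi)^2+\mathcal E(f,\pi)^{1-2\theta}\big].$$
Rescaling $\theta$ and $\iota$ proves (10).

For the last assertion, consider which term on the right of (14) is larger. This gives $d_f^2\le K(\sup d_f)\Delta_h+K\epsilon^2$, and hence
$$\mathcal E(f,q)\le K(\sup d_f)G(q)+K\epsilon^2.$$
When $\sup d_f$ is small, this is absorbed by the other terms, starting from $\iota/2$ in place of $\iota$. ∎

### A.3 Proof of Theorem 3

*Proof.* Almost surely, Lemma 4(a) and the plausibility condition hold at all large times. Fix such a run, $\theta\in(0,1/4]$, and a large $t$.

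For $t<i\le2t$ and $f\in\mathcal F_i$, we have $\sum_{l\le t}\mathcal E(f,\pi_l)\le t^\theta$. By Markov's inequality, some $l\le t$ satisfies both $G(\pi_l)\le3\mathcal R_t/t$ and $\mathcal E(f,\pi_l)\le3t^{\theta-1}$. Theorem 2 with $\pi=\pi_l$ gives, for all $q$,

$$|V^f_{\pi^*}-V^f_q-G(q)|\le\iota G(q)+K\epsilon_t+K\mathcal E(f,q),\qquad\epsilon_t=(\mathcal R_t/t)^2+t^{2\theta-1}.\tag{16}$$

Take $\iota=1/2$ and $q=\pi_i$, and average over $\phi_i$. By (7), the average of $V^f_{\pi^*}-V^f_{\pi_i}$ is nonpositive. Models outside $\mathcal F_i$ contribute $O(1/t)$. With $\omega_i$ from Lemma 4, we get $G(\pi_i)\le K(\epsilon_t+\omega_i)$. Summing and using Lemma 4(b) gives

$$\mathcal R_{2t}\le(1+K\mathcal R_t/t)\mathcal R_t+Kt^{2\theta}.\tag{17}$$

Suppose $\liminf\mathcal R_t/t=0$, and put $y=(2^\theta-1)/K$. Choose a large $t$ with
$$\mathcal R_t\le yt,\qquad Kt^{2\theta-1}\le(2-2^\theta)y.$$
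Then $\mathcal R_{2t}\le2^\theta\mathcal R_t+Kt^{2\theta}\le2yt$, so both conditions persist at $2t$. Induction gives $\mathcal R_{2^jt}=O(2^{2\theta j})$.

Regret is nondecreasing, so $\mathcal R_T=O(T^{2\theta})$. Since $\theta$ was arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 4

*Proof.* For OFU, optimism and (12) give $G(\pi_t)\le C\sqrt{\omega_t}$ on the event of Lemma 4(a). Cauchy–Schwarz and Lemma 4(b) yield $\mathcal R_T\le T^{1/2+o(1)}$ almost surely. This step does not use genericity. Theorem 3 now applies.

For PSRL, draw $f^*$ from the prior. Given the history, it has the same law as the sample $f_t$. Therefore
$$\mathbb EG(\pi_t)=\mathbb E\big[V^{f_t}_{\pi_t}-V^{f^*}_{\pi_t}\big]\le C\,\mathbb E\sqrt{\omega_t}+Ct^{-3}.$$
Thus $\mathbb E\mathcal R_T=o(T)$, and Fatou's lemma gives $\liminf\mathcal R_T/T=0$ almost surely.

The events constructed in Lemmas 1–3 are jointly measurable in $f^*$ and the coefficients of (2). By Fubini, for almost every reward they hold for almost every $f^*$ under the prior. Theorem 3 completes the proof. ∎

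### A.5 Proof of Theorem 5

*Proof of (a).* We first show that the sets $\mathcal F'_t$ of Lemma 4 shrink uniformly:

$$\sup_{f\in\mathcal F'_t}\sup_Xd_f\to0.\tag{18}$$

Otherwise, compactness gives $t_k\to\infty$ and $f_k\in\mathcal F'_{t_k}$ with $f_k\to f\ne f^*$. For each $k$, some executed policy $\pi^{(k)}$ satisfies
$$\mathcal E(f_k,\pi^{(k)})\le C\beta_{t_k}/(t_k-1)\to0.$$

Every executed policy is a trust-region maximizer with a fixed positive radius. That radius is $1$ for a planner, $\eta_2$ for DCPU with $\eta_2>0$, and $\eta_1$ when $\eta_2=0$.

By Lemma 5, one occupancy measure of $\pi^{(k)}$ puts mass bounded away from zero on critical pairs. Apply Lemma 6 to its restriction to those pairs. Then $f-f^*$ is flat at some point of $X$, contradicting unique continuation. This proves (18).

For a planner, (18) and (12) give $G(\pi_t)\to0$, so Theorem 3 applies.

For DCPU, put $\alpha=\eta_1/2$. Let $p_h$ and $p_h^*$ be the state densities of $\pi_{t-1}$ and $\pi^*$ in $\tilde f_t$. Consider the Markov policy that follows $\pi^*$ at $(h,s)$ with probability
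$$\frac{\alpha p_h^*(s)}{(1-\alpha)p_h(s)+\alpha p_h^*(s)},$$
and otherwise follows $\pi_{t-1}$. By induction, its occupancy measures in $\tilde f_t$ are the mixtures of those of the two policies, with weights $\alpha$ and $1-\alpha$. Its trust-region distance from $\pi_{t-1}$ is at most $\alpha/(1-\alpha)\le\eta_1$.

Writing $L^f(q)=V^f_{\pi^*}-V^f_q$, the two updates therefore satisfy

$$L^{\tilde f_t}(q_t)\le(1-\alpha)L^{\tilde f_t}(\pi_{t-1}),\qquad\int L^f(\pi_t)\,d\phi_t\le\int L^f(q_t)\,d\phi_t.\tag{19}$$

By (18), $G(\pi_t)\le(1-\alpha)G(\pi_{t-1})+o(1)$. Hence $G(\pi_t)\to0$.

Again by (18), the last term of (16) can eventually be omitted. Choose $\iota$ so that
$$(1-\alpha)\Big(\frac{1+\iota}{1-\iota}\Big)^2\le1-\frac\alpha2.$$
Applying (16) to both sides of both inequalities in (19) gives
$$G(\pi_i)\le(1-\alpha/2)G(\pi_{i-1})+K\epsilon_t\qquad(t<i\le2t).$$
Summing yields (17), since $G(\pi_t)$ is bounded. The end of the proof of Theorem 3 now applies. ∎

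*Proof of (b).* By Lemma 5, a weighted average of $\nabla_aQ_h^{f,\pi_t}$ over $\phi_t$ vanishes $\mu_h^{\pi_t}$-almost everywhere. Its weights are at most $\bar p/\underline p$. Differentiating (11) and using (12), we obtain, for large $t$,
$$\mathsf S(\pi_t)\le C\sup_{f\in\mathcal F'_t}\sum_h\int d'_f\,d\mu_h^{\pi_t}+C\sqrt{\omega_t}+C/t.$$

By compactness and Lemma 6, the right side tends to zero along every sequence of times $t\to\infty$ on which $\omega_t\to0$. The averages of $\omega_t$ tend to zero and $\mathsf S$ is bounded. The averages of $\mathsf S(\pi_t)$ therefore tend to zero.

Under concavity,
$$Q_h^{f^*,\pi}(s,a_h^*(s))-Q_h^{f^*,\pi}(s,a)\le C|\nabla_aQ_h^{f^*,\pi}(s,a)|.$$
The performance-difference identity and the density bounds give $G(\pi)\le C\mathsf S(\pi)$. Regret is thus sublinear, and Theorem 3 applies. ∎

### A.6 Proof of Proposition 1

*Proof.* (a) All models agree at $a=0$. While this action is used, $\mathcal F_t=\mathcal F$ and the posterior remains symmetric. Both updates then maximize $-\mathbb Ea^2$ and retain $a=0$. For $\chi\ne0$, however, $\max_a(-a^2+\chi\tanh a)>0$.

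(b) Here $\mathcal R_t=\sum_{i\le t}a_i^2$. The confidence set consists of the admissible $\chi$ with
$$(\chi-\hat\chi_t)^2\sum_{i<t}\tanh^2a_i\le3\beta_t.$$
OFU selects a parameter of largest absolute value, so $|\chi_t|\ge\min\{1/2,\mathcal R_{t-1}^{-1/2}\}$. Its action solves $2a_t=\chi_t\operatorname{sech}^2a_t$, which gives $|a_t|\ge|\chi_t|/3$. Hence
$$\mathcal R_T\ge\frac T9\min\{1/4,\ 1/\mathcal R_T\},$$
and $\mathcal R_T=\Omega(\sqrt T)$. The upper bound is in A.4.

(c) Choose $\lambda$ so that $|r-r_0|\le(1+|a|)/10$. Every maximizer of $r(s,\cdot)$ then lies in $(-1,1)$ and has value at most $0.2$. These actions do not distinguish the models, so the estimate remains $f_0$. The true value of $a=2$ is at least $-4-0.3+5=0.7$. ∎

## B Useful Lemmas

**Lemma 1 (Near-optimal pairs are visited).** *There is $c=c(n,m,\nu)$ such that, for almost every reward and all sufficiently small $\rho$, every $h$, $z\in X_h$ and $\pi\in\Pi$ satisfy*
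$$\Delta_h(z)+G(\pi)\le\rho^c\quad\Longrightarrow\quad\mu_h^\pi(B(z,\rho))\ge\rho^c.$$

*Proof.* Put $b=\nu+D+2$ and $\tau=2^{-j}$, with $j$ large. For an index $i=(i_s,i_a)$ such that $B(\tau i,\tau)$ meets $X_h$, define
$$F=\max_{(s,a)\in B(\tau i,\tau)\cap X_h}\Big[Q_h(s,a)-\max_{a'\in\mathcal A_h:\,|a'-\tau i_a|\ge2\tau}Q_h(s,a')\Big].$$

Increase $U_{j,i}$ by $y>0$. The immediate reward increases by $w_jy$ at each pair $(s,a)$ above and is unchanged at each $(s,a')$. Every continuation value increases by an amount between $0$ and $H\bar p(4\tau)^nw_jy$. For large $j$, it follows that $F$ increases by at least $w_jy/2$.

Conditioning on the other coefficients gives
$$\mathbb P(|F|\le\tau^{b-1})\le2\tau^{b-1}/w_j=O(\tau^{D+1}).$$
There are $O(\tau^{-D})$ choices of $(h,i)$. By Borel–Cantelli, almost surely $|F|>\tau^{b-1}$ for all of them and all large $j$.

Now let $\rho$ be small and $\Delta_h(z)\le\rho^b$. Choose $\tau\in(\rho/8,\rho/4]$ and $i$ with $z\in B(\tau i,\tau)$. Then $F\ge-\rho^b>-\tau^{b-1}$, so $F>\tau^{b-1}$.

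Let $s_1$ be a state attaining $F$, and put $I=B(s_1,\rho^b)\cap\mathcal S$. Since $Q_h$ is Lipschitz, every $s\in I$ and $a'$ with $|a'-\tau i_a|\ge2\tau$ satisfy
$$\Delta_h(s,a')\ge\tau^{b-1}-C\rho^b>\rho^b.$$
So every pair over $I$ with gap at most $\rho^b$ lies in $B(z,\rho)$. As $\operatorname{vol}I\ge\rho^{nb}$, Markov's inequality and (4) give
$$\mu_h^\pi(B(z,\rho))\ge\underline p\rho^{nb}-\gamma^{-H}G(\pi)\rho^{-b}.$$
Take $c=(n+1)b+1$. ∎

**Lemma 2 (Critical pairs avoid polynomial zeros).** *Let $\kappa=n/(3(n+\nu m))$. For almost every reward, the following holds for all $u\in C^\infty(X)$, integers $\ell$, and $e\in(0,1)$. If $\delta$ is sufficiently small, then for every $z\in X$ and every real polynomial $P$ of degree at most $\ell$,*
$$\operatorname{vol}\{s:\text{some }u\text{-critical }(s,a)\text{ lies in }B(z,\delta^e)\cap Z(P,\delta)\}\le\delta^\kappa.$$

*Proof.* On $B(z,\delta^e)\cap X$, the map $\nabla_au$ is within $\delta$ of its Taylor polynomial of degree $\lceil1/e\rceil$, for small $\delta$. Its coefficients are bounded uniformly in $z$.

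After enlarging $\ell$, it therefore suffices to prove the following for each integer $\ell$. Almost surely, for all small dyadic $\delta$,

$$\operatorname{vol}\{s:\exists a,\ (s,a)\in Z(P,\delta),\ |\nabla_ar(s,a)+v(s,a)|\le\delta\}\le\delta^{2\kappa},\tag{20}$$

uniformly over $P$ of degree at most $\ell$ and polynomial maps $v$ whose degree and absolute coefficients are at most $\ell$. The set in (20) increases with $\delta$, so other small $\delta$ follow by rounding up.

**Finite nets.** Since $Z(0,\delta)$ is empty, normalize the largest absolute coefficient of $P$ to one. Equivalence of norms gives $\max_{B(z,\delta)}|P|\ge\delta^\ell/C$ for $z\in X$.

Choose a net of $\delta^{-O(1)}$ polynomials containing some $P'$ within $\delta^\ell/(10C)$ of $P$ on the unit neighborhood of $X$. For $z\in Z(P,\delta)$ we then have

$$\max_{B(z,\delta)}|P'|>2\min_{B(z,\delta)}|P'|.\tag{21}$$

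Also choose a $\delta$-net of maps $v'$ for $v$, of size $\delta^{-O(1)}$.

**Counting cubes.** Tile $\mathbb R^D$ by cubes of side $\delta$. Mark those containing a point $z\in X$ that satisfies (21). Put $A=1/(8D\delta)$.

Suppose a point $y$ of a marked cube had $|\partial^\alpha P'(y)|\le A^{|\alpha|}|P'(y)|$ for all multi-indices $\alpha$, where $|\alpha|$ is the total order. Taylor's formula would give
$$|P'-P'(y)|\le(e^{1/4}-1)|P'(y)|\quad\text{on }B(y,2\delta),$$
where $e^{1/4}=\exp(1/4)<1.3$. This contradicts (21). Thus every such $y$ has $|\partial_l\partial^\alpha P'(y)|>A|\partial^\alpha P'(y)|$ for some $l,\alpha$.

For a univariate polynomial $p$ of degree at most $\ell$, the inequality $|p'|>A|p|$ forces the argument to lie within $\ell/A$ of a complex root. It therefore holds on a set of length at most $2\ell^2/A$. By Fubini, the marked cubes have total volume $O(\delta)$, and their number is $O(\delta^{1-D})$.

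**The random graph.** Write $r=r_1+\langle\xi(s),a\rangle$, where $\xi$ collects the terms with coefficients $U'$. Condition on $r_1$, whose gradient is Lipschitz.

In each marked cube $I\times J$, choose a point $z'\in X$. Let $Y$ be the union of the sets
$$I\times B\big(-\nabla_ar_1(z')-v'(z'),\,C\delta\big).$$
Then $\operatorname{vol}Y=O(\delta)$, and each state counted in (20) satisfies $(s,\xi(s))\in Y$.

Put $L=\operatorname{vol}\{s\in\mathcal S:(s,\xi(s))\in Y\}$. For all positive integers $N,j$,

$$\mathbb EL^N\le\big(N(6\cdot2^{-j})^n+w_j^{-m}\operatorname{vol}Y\big)^N.\tag{22}$$

To see this, expand $L^N$ as an integral over $s_1,\dots,s_N$. The points $s_N$ within $3\cdot2^{-j}$ of an earlier point have volume at most the first term. For any other $s_N$, some $\psi_{j,i}$ equals one at $s_N$ and zero at all earlier points. Given the other coefficients, $\xi(s_N)$ then has density at most $w_j^{-m}$, while the earlier values are fixed. Integrating over $s_N$ and inducting proves (22).

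Choose $2^{-j}$ within a factor of two of $\delta^{1/(n+\nu m)}$. Then $\mathbb EL^N\le(CN\delta^{3\kappa})^N$, so
$$\mathbb P(L>\delta^{2\kappa})\le(CN\delta^\kappa)^N.$$
For a sufficiently large fixed $N$, this is summable over both nets and over dyadic $\delta$. Borel–Cantelli proves (20). ∎

**Lemma 3 (Quadratic margin).** *For almost every reward, there is $K$ such that, for all $h$ and $x\ge0$,*
$$\int_{\mathcal S}\max_{a\in\mathcal A_h}\big[x|a-a_h^*(s)|-\Delta_h(s,a)\big]ds\le Kx^2.$$

*Proof.* Fix a large deterministic level $j$. Given $s$, choose $i$ with $\psi_{j,i}(s)=1$.

Consider playing $a$ at $(h,s)$ and then following $\pi^*$. Adding $y\in\mathbb R^m$ to $U'_{j,i}$ changes the value of this strategy by $w_j\langle y,a+k(a)\rangle$, where
$$k(a)=\int f^*(s'|s,a)\Psi(s')\,ds',\qquad\Psi(s')=\mathbb E_{\pi^*}\Big[\sum_{h<h'<H}\gamma^{h'-h}\psi_{j,i}(s_{h'})a_{h'}\,\Big|\,s_{h+1}=s'\Big].$$
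The support of the bump and the density bound give $\|\Psi\|_1\le C2^{-jn}$. For large $j$, the map $k$ is therefore $1/2$-Lipschitz. With $a^*=a_h^*(s)$, some coordinate $l$ of $a+k(a)-a^*-k(a^*)$ has absolute value at least $|a-a^*|/2$.

Let $W_{i,l}(s,y)$ be the optimal value over $\Pi$ at $(h,s)$ after adding the real number $y$ to coordinate $l$ of $U'_{j,i}$. It is convex and uniformly Lipschitz in $y$.

Use the strategy beginning with $a$ for the favorable sign of the shift, and $\pi^*$ for the other sign. With $y=2x/w_j$, this gives
$$W_{i,l}(s,y)+W_{i,l}(s,-y)-2W_{i,l}(s,0)\ge x|a-a^*|-\Delta_h(s,a).$$

All these second differences are nonnegative. The integral in the lemma is thus at most a finite sum of second differences of the functions $\int W_{i,l}(s,\cdot)\,ds$.

With the other coefficients fixed, each is a convex Lipschitz function of one uniformly distributed coefficient. Its monotone derivative is differentiable almost everywhere. Its second difference at the realized coefficient is therefore almost surely $O(y^2)$ for small $y$. The Lipschitz bound covers all remaining $y$. ∎

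**Lemma 4 (Estimation).** *We have $\beta_t\le t^{o(1)}$. For a sufficiently large $C_1$ and any algorithm, define*
$$\mathcal F'_t=\Big\{f\in\mathcal F:\sum_{i<t}\mathcal E(f,\pi_i)\le C_1\beta_t\Big\},\qquad\omega_t=\sup_{f\in\mathcal F'_t}\mathcal E(f,\pi_t).$$

*(a) With probability at least $1-t^{-3}$, $f^*\in\mathcal F_t\subset\mathcal F'_t$.*

*(b) Uniformly over $f^*$ and all runs, $\sum_{t\le T}\omega_t\le T^{o(1)}$.*

*Proof.* By Jackson's theorem, a function with bounded $C^k$ norm on a box has polynomial approximations of degree $d$ and uniform error $O(d^{-k})$. Since this applies for every $k$, a polynomial space of dimension $N=T^{o(1)}$ approximates all models and their differences within $1/T$. Discretizing the coefficients gives $\log N_T\le T^{o(1)}$.

(a) Fix $f$. Let $Y_i$ be its excess least-squares loss over $f^*$ in episode $i$, and let $Y'_i$ be the sum of $d_f^2$ over that episode. Both are bounded. Given the past and $\pi_i$, both have mean $\mathcal E(f,\pi_i)$ and second moment at most $C\mathcal E(f,\pi_i)$.

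Freedman's inequality [9] and a union bound over a $1/t$-net give, with probability at least $1-t^{-3}$,
$$\Big|\sum_{i<t}\big(Y_i-\mathcal E(f,\pi_i)\big)\Big|\le\frac12\sum_{i<t}\mathcal E(f,\pi_i)+C\log(3tN_t)$$
for all $f\in\mathcal F$, together with the same bound for $Y'_i$.

For $\hat f_t$ we have $\sum Y_i\le0$, so $\sum Y'_i\le\beta_t$ when $C_0$ is large. Thus $f^*\in\mathcal F_t$. By the triangle inequality, every $f\in\mathcal F_t$ has $\sum Y'_i\le4\beta_t$, and hence belongs to $\mathcal F'_t$.

(b) Expand the approximation of $f-f^*$ in an orthonormal tensor Legendre basis, with coefficient vector $x$. Then $\|x\|_2\le C$ and
$$\mathcal E(f,\pi_i)=x^\top A_ix+O(1/T),$$
where $A_i\succeq0$ does not depend on $f$ and has trace at most $CN^2$.

Put $\Lambda_t=I+\sum_{i<t}A_i$. For $t\le T$ and $f\in\mathcal F'_t$, we have $x^\top\Lambda_tx\le C\beta_T$. Since $\omega_t$ is also bounded,
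$$\omega_t\le C\beta_T\min\{1,\|\Lambda_t^{-1/2}A_t\Lambda_t^{-1/2}\|_{\rm op}\}+\frac CT\le C\beta_T\log\frac{\det\Lambda_{t+1}}{\det\Lambda_t}+\frac CT.$$
The sum is at most $C\beta_TN\log(2TN)\le T^{o(1)}$. ∎

**Lemma 5 (Maximizers use critical pairs).** *There is a compact set $\mathcal U\subset C^\infty(X)$ such that, for every distribution $\phi$ on $\mathcal F$, policy $\pi$, and step $h$,*
$$\bar Q_h(s,a):=\frac{\int p_h^{f,\pi}(s)Q_h^{f,\pi}(s,a)\,d\phi}{\int p_h^{f,\pi}(s)\,d\phi}=r(s,a)+u_h(s,a),\qquad u_h\in\mathcal U.$$
*If $\pi$ maximizes $\int V^f_\pi d\phi$ over $\Pi$, each $\mu_h^\pi$ is carried by $u_h$-critical pairs. If $\pi=\mathsf T(\phi,q,\eta)$ with $\eta\in(0,1]$, some $\mu_h^\pi$ gives those pairs mass at least $\eta\underline p/\bar p$.*

*Proof.* The functions $p_h^{f,\pi}$ and $Q_h^{f,\pi}-r$ have uniformly bounded derivatives of each order, and $p_h^{f,\pi}\ge\underline p$. The quotient rule and Arzelà–Ascoli give $\mathcal U$.

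Let $M_h(s)$ be the set of maximizers of $\bar Q_h(s,\cdot)$ on $\mathcal A_h$. By (3), these give $u_h$-critical pairs. With the other steps fixed, the objective is a constant plus the integral of $\mathbb E_{a\sim\pi_h}\bar Q_h$ against a positive state weight. This proves the unconstrained claim.

In the constrained case, move the positive part of $\pi_h(\cdot|s)-q_h(\cdot|s)$ to a measurable selection from $M_h(s)$. This does not increase the total variation from $q_h$. It strictly improves the objective unless that positive part is already carried by $M_h(s)$ for almost every $s$. Hence
$$D_{\rm TV}\big(\pi_h(\cdot|s),q_h(\cdot|s)\big)\le\pi_h(M_h(s)|s)\quad\text{almost everywhere}.$$

If the constraint is tight, some $h$ therefore has $\int\bar p_h(s)\pi_h(M_h(s)|s)\,ds\ge\eta$. The density bounds give the claim. If it is slack, mixing a little of the maximizing selection into any one step is feasible. Optimality then forces $\pi_h(M_h(s)|s)=1$ almost everywhere. ∎

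**Lemma 6 (On-policy agreement implies flatness).** *Suppose the reward satisfies Lemma 2. Let $u_k\in\mathcal U$ and $f_k\to f$ in $\mathcal F$. Let $\mu_k$ be measures carried by $u_k$-critical pairs, whose state marginals have density at most $\bar p$. If $\int d_{f_k}^2d\mu_k\to0$, then $\int d'_{f_k}d\mu_k\to0$. If also $\inf_k\mu_k(X)>0$, there is $z\in X$ at which $(f-f^*)(s'|\cdot)$ is flat for every $s'$.*

*Proof.* First let $u,g\in C^\infty(X)$. We claim that the states having a $u$-critical pair at which $g$ vanishes but is not flat form a null set.

At such a pair, some derivative $\tilde g=\partial^\alpha g$ satisfies $\tilde g=0$ and $|\nabla\tilde g|\ge1/N$ for an integer $N$. It suffices to treat one choice of $(\alpha,N)$.

Cover $X$ by $O(\delta^{-\kappa/2})$ balls centered in $X$ with radius $\delta^{\kappa/(2D)}$. On each, approximate $\tilde g$ within $\delta^2$ in $C^1$ by a Taylor polynomial $P$ of fixed degree. These polynomials have uniformly bounded second derivatives near $X$. At a pair $y$ under consideration,
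$$|P(y)|\le\delta^2,\qquad\max_{B(y,\delta)}|P|\ge\delta/(2N)$$
for small $\delta$. Thus $y\in Z(P,\delta)$. Lemma 2 bounds the total volume of the corresponding states by $O(\delta^{\kappa/2})$. Letting $\delta\to0$ proves the claim.

From any subsequence, extract a further one along which $u_k\to u$ and $\mu_k\to\mu$ weakly. By continuity, $\mu$ is carried by $u$-critical pairs with $d_f=0$. Its state marginal has density at most $\bar p$.

Apply the claim to $(f-f^*)(s'|\cdot)$ for rational $s'$, and extend to all $s'$ by continuity. At $\mu$-almost every $z$, all these functions are flat. Therefore $\int d'_{f_k}d\mu_k\to\int d'_f\,d\mu=0$ along the further subsequence, which proves convergence of the whole sequence. Under the mass condition, $\mu\ne0$, so such a point $z$ exists. ∎
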